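# A Square-Root Law for Adaptive Box Refinement in Almost All Semi-Infinite Programs with an Arbitrary Index Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive reduction and convexification algorithms cover the index set $Y\subset\mathbb R^m$ of a semi-infinite program by boxes and split those which carry active indices. We let $Y$ be any compact set, of upper box dimension $d$, and allow nonconvex $C^2$ data. We assume a constraint qualification, inactive bounds on the variables and non-degenerating splits. For almost every polynomial perturbation of the data, an $\epsilon$-stationary point is then reached with at most $\epsilon^{-d/2-o(1)}$ boxes, whereas a uniform grid of mesh size $\epsilon$ has up to $\epsilon^{-d+o(1)}$. For the convexification algorithm the exponent improves to $\min(d,m-1)/2$. For $m\ge2$ and every $d\in(0,m]$ there is an open set of problems on which no choice of boxes gives a smaller exponent.

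## 1 Introduction

The subject of this paper is the semi-infinite problem

$$SIP:\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\ \text{ for all } y\in Y,$$

where $X\subset\mathbb R^n$ is a box and $Y\subset\mathbb R^m$ is compact.

Building on Floudas and Stein [9], Steuermann [17] and Stein and Steuermann [16] developed methods with feasible iterates for this problem. They cover $Y$ by boxes, overestimate $g$ on each box, compute a stationary point of the restricted problem, and split the boxes that contain its active indices. Finite termination is proved there, without a rate. The experiments in [17] show that the number of boxes governs the cost, and that the cover has to be accurate only near a few points. We ask how much this locality saves when $Y$ has no regularity at all.

Rates are known in other settings.

- Still [18] treats discretizations of given mesh size, and Seidel and Küfer [14] obtain local quadratic convergence under regularity assumptions.
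- Oustry and Cerulli [13] treat convex problems with a separation oracle. Turan, Jäschke and Kannan [19] bound iteration counts by covering numbers of $Y$.
- Closest to our setting, Flinth, de Gournay and Weiss [8] show that adaptive dyadic refinement needs logarithmically many cells for a class of convex problems on a cube, under a nondegeneracy condition.

In global optimization, the cost of subdivision is governed by the number of cells that meet the set of almost optimal points. This is known as the cluster problem [6, 11], and it underlies the near-optimality dimension [2, 3]. Those works take the size of this set, or a growth condition, as given. We bound it by the size of $Y$ alone.

Our answer is that locality saves a square root. Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $2n$. For $\omega=(c,p)\in\mathbb R^n\times\mathcal P$ put

$$f_c(x)=f(x)+\langle c,x\rangle,\qquad g_p(x,y)=g(x,y)+p(y).$$

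Denote the problem with these data by $SIP(\omega)$ and its feasible set in $X$ by $M(\omega)$. We work under two assumptions.

**Assumption 1.** *The functions $f$ and $g$ are of class $C^2$, and $Y$ is a nonempty compact subset of a box $B\subset\mathbb R^m$.*

**Assumption 2.** *We have $M(\omega)\subset\operatorname{int}X$, and the Extended Mangasarian-Fromovitz Constraint Qualification (EMFCQ) holds at every point of $M(\omega)$.*

A parameter satisfying Assumption 2 is called *admissible*. By compactness, these parameters form an open set.

Suppose that $Y$ meets $O(\epsilon^{-d})$ cubes of the grid of mesh size $\epsilon$, with $d>0$, and that the splitting rule does not produce degenerate boxes. Then, for almost every admissible $\omega$ and every $\gamma>1/2$, the algorithms reach an $\epsilon$-stationary point with

$$O\big(\epsilon^{-d/2}\log^\gamma(1/\epsilon)\big)$$

boxes (Theorem 5.2). No convexity is assumed, and any stationary point of a subproblem may be chosen. To our knowledge this is the first rate for these algorithms, and the first bound of this kind for irregular index sets.

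Quadratic growth of the lower level problem does not explain the square root. It confines the relevant indices to balls of radius $O(\sqrt\epsilon)$. But for $Y=\{0\}\cup\{1/j : j\in\mathbb N\}$, one such ball meets a fixed fraction of all the cubes that meet $Y$. We use instead a second moment inequality for the number of almost optimal points under a linear perturbation.

Section 2 describes the algorithms. Section 3 proves the second moment inequality, and Section 4 prepares its use at the stationary points of $SIP(\omega)$. The main result is in Section 5, lower bounds are in Section 6, and Section 7 contains final remarks.

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes positive constants that may change from line to line and do not depend on the tolerance or the iteration.

### 2.1 Stationarity conditions

An index $y\in Y$ is *active* at $x\in M(\omega)$ if $g_p(x,y)=0$. EMFCQ at $x$ means that some $\xi$ satisfies $\langle\nabla_xg(x,y),\xi\rangle<0$ for all active $y$.

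**Definition 2.1.** *For $t\ge0$, a point $x\in M(\omega)$ is $t$-stationary if there are indices $y^k\in Y$, $k\in J$, with $|J|\le n+1$, and multipliers $\kappa\ge0$, $\lambda_k>0$ with $\kappa+\sum_{k\in J}\lambda_k=1$, such that*

$$g_p(x,y^k)\ge -t\quad(k\in J),\qquad \Big\|\kappa\nabla f_c(x)+\sum_{k\in J}\lambda_k\nabla_xg(x,y^k)\Big\|\le\sqrt t .$$

This is [17, Definition 3.2.1(ii)] with $\epsilon_{act}=t$ and $\epsilon_{stat}=\sqrt t$. A $0$-stationary point is called *stationary*. Under EMFCQ it has $\kappa>0$.

### 2.2 Overestimating techniques

A *reduced outer approximation* of $Y$ is a finite family of boxes $B^k=[\underline b^k,\overline b^k]\subset B$ with disjoint interiors which cover $Y$ and each of which meets $Y$. Let $h_k$ be the diameter of $B^k$. On $B^k$ the constraint is replaced by $g_p(x,y)+\varphi_k(y)\le0$. We call the overestimators *of order* $o\in\{1,2\}$ if, with a fixed constant $C_0$,

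$$0\le\varphi_k\le C_0h_k^{\,o}\quad\text{on }B^k. \tag{2.1}$$

The *adaptive reduction algorithm* uses bounds $\underline L^k\le0\le\overline L^k$ for $\nabla_yg_p$ on $X\times B^k$. Its function $\varphi_k$ is piecewise linear and attains its maximum at a center $c^k\in B^k$, with

$$\varphi_k(c^k)=\sum_{l=1}^m\frac{\overline L^k_l\,|\underline L^k_l|}{\overline L^k_l+|\underline L^k_l|}\,(\overline b^k_l-\underline b^k_l). \tag{2.2}$$

The *adaptive convexification algorithm* uses $\varphi_k(y)=\frac{\alpha_k}2\langle y-\underline b^k,\overline b^k-y\rangle$. In both methods the parameters are bounded by their values on $X\times B$, so the orders are $1$ and $2$, respectively. The hybrid method of [17] takes the overestimator with the smaller maximal error and has order $2$.

### 2.3 Algorithms

We analyze the following common form of these methods.

**Algorithm 1.** Start from a reduced outer approximation whose restricted problem is consistent. For $\nu=0,1,\dots$:

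1. Compute $x^\nu\in X$ with $g_p(x^\nu,\cdot)+\varphi_k\le0$ on every $B^k$. Compute also a set $J$ of at most $n+1$ boxes, points $y^k\in B^k$, and multipliers $\kappa\ge0$, $\lambda_k>0$ with sum one, such that
$$g_p(x^\nu,y^k)+\varphi_k(y^k)=0\quad(k\in J),\qquad \kappa\nabla f_c(x^\nu)+\sum_{k\in J}\lambda_k\nabla_xg(x^\nu,y^k)=0 .$$
2. Stop if $J=\emptyset$. Otherwise split each box $B^k$, $k\in J$, into two boxes and discard parts that miss $Y$.

We require the splits to be *regular*. This means that, for a fixed $\vartheta\in(0,1)$, every edge of every box has at least $\vartheta$ times the diameter of that box, and each part of a split box has at most $1-\vartheta$ times its volume.

Bisection of a longest edge is regular. So is the rule of [17], which splits through the active index, after one modification. We hold its threshold $\epsilon_{split}$ fixed instead of coupling it to the termination tolerance, and we bisect a longest edge where [17] leaves the box unsplit. Indeed, the safeguard in that rule ensures that the edge to be split has a fixed fraction of the maximal edge length, and the cut divides this edge in a bounded ratio.

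## 3 Almost optimal indices

In this section we count almost optimal points under a linear perturbation, first on a lattice and then on a compact set.

### 3.1 Lattice sets

For a finite nonempty set $A\subset\mathbb Z^m$, a function $b:A\to\mathbb R$ and $\tau>0$, put

$$A(z)=\Big\{a\in A : b(a)+\langle z,a\rangle\ge\max_{a'\in A}\big(b(a')+\langle z,a'\rangle\big)-\tau\Big\},\qquad z\in\mathbb R^m .$$

Let $I$ be a compact interval of length $|I|$.

**Lemma 3.1.** *For $m=1$ and all weights $w_a\ge0$,*

$$\int_I\Big(\sum_{a\in A(z)}w_a\Big)^2dz\le(8|I|+64\tau)\sum_{a\in A}w_a^2 .$$

*Proof.* We apply the Schur test. The set $U_a=\{z\in I : a\in A(z)\}$ is empty or an interval $[l_a,r_a]$. Let $a,a'\in A(z)$ and $z'\in U_a$. Adding the inequalities $b(a')+z'a'\le b(a)+z'a+\tau$ and $b(a)+za\le b(a')+za'+\tau$ gives

$$(z'-z)(a'-a)\le2\tau. \tag{3.1}$$

Put $\Theta=2\sqrt{|I|}+4\sqrt{2\tau}$. For $l_a<z<r_a$, inequality (3.1) with $z'=r_a$ and $z'=l_a$ yields

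$$|A(z)|\le1+\frac{2\tau}{r_a-z}+\frac{2\tau}{z-l_a}.$$

Hence

$$\int_{U_a}\sqrt{|A(z)|}\,dz\le|U_a|+4\sqrt{2\tau|U_a|}\le\Theta\sqrt{|U_a|}. \tag{3.2}$$

Now fix $z\in I$ and write $A(z)=\{a_1<\dots<a_q\}$. For $1<i<q$, inequality (3.1) with $a=a_i$ and $a'\in\{a_1,a_q\}$ yields

$$|U_{a_i}|\le\frac{2\tau}{q-i}+\frac{2\tau}{i-1}.$$

For $i=1$ and $i=q$ we use $|U_{a_i}|\le|I|$. Since $\sum_{i\le q}i^{-1/2}\le2\sqrt q$, we obtain

$$\sum_{a\in A(z)}\sqrt{|U_a|}\le\Theta\sqrt{|A(z)|}. \tag{3.3}$$

Outside a finite set of $z$, every $a\in A(z)$ has $|U_a|>0$. There the Cauchy-Schwarz inequality and (3.3) give

$$\Big(\sum_{a\in A(z)}w_a\Big)^2\le\Theta\sqrt{|A(z)|}\sum_{a\in A(z)}\frac{w_a^2}{\sqrt{|U_a|}} .$$

Integrate, apply (3.2), and use $\Theta^2\le8|I|+64\tau$. □

For $b(a)=-|a|$ this is a form of Hardy's inequality. Estimating overlaps in $L^2$ is an idea familiar from Córdoba [4], and the reciprocity in (3.1) is related to the duality of caps of convex bodies used in [1].

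**Lemma 3.2.** *For every $m$,*

$$\int_{I^m}|A(z)|^2\,dz\le(8|I|+64\tau)^m\,|A| .$$

*Proof.* For $m=1$ take $w_a=1$ in Lemma 3.1. For $m>1$ write $z=(z_1,z')$ and $a=(a_1,a')$. Let $A_{a_1}\subset\mathbb Z^{m-1}$ be the fiber of $A$ over $a_1$, equipped with the function $b(a_1,\cdot)$.

Fix $z'$. Equip the projection $A^1$ of $A$ to the first coordinate with the function

$$a_1\mapsto\max_{a'\in A_{a_1}}\big(b(a_1,a')+\langle z',a'\rangle\big).$$

If $(a_1,a')\in A(z)$, then $a_1\in A^1(z_1)$ and $a'\in A_{a_1}(z')$. Thus

$$|A(z)|\le\sum_{a_1\in A^1(z_1)}|A_{a_1}(z')| .$$

The weights $|A_{a_1}(z')|$ do not depend on $z_1$, so Lemma 3.1 gives

$$\int_I|A(z)|^2\,dz_1\le(8|I|+64\tau)\sum_{a_1\in A^1}|A_{a_1}(z')|^2 .$$

Integrate over $z'$ and apply the induction hypothesis to each fiber. □

### 3.2 Compact sets

For $S\subset\mathbb R^m$ let $N_i(S)$ be the number of cubes $2^{-i}(a+[0,1)^m)$, $a\in\mathbb Z^m$, that meet $S$. Define

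$$R_l=\sum_{i=0}^l\sqrt{N_i(Y)} .$$

Then $l+1\le R_l$ and $R_{l+1}\le CR_l$. For a continuous function $\psi:Y\to\mathbb R$ put

$$Y_\psi(z,t)=\Big\{y\in Y : \psi(y)+\langle z,y\rangle\ge\max_{y'\in Y}\big(\psi(y')+\langle z,y'\rangle\big)-t\Big\}.$$

**Theorem 3.3.** *Let $Y$ be nonempty and compact, and let $\psi$ be continuous.*

*(i) For all $\rho,\tau>0$ and $i\ge0$,*

$$\int_{[-\rho,\rho]^m}N_i\big(Y_\psi(z,\tau2^{-i})\big)^2dz\le\big(16\rho+64\tau+128m\rho\big)^m\,N_i(Y).$$

*(ii) For almost every $z\in\mathbb R^m$, all $\tau>0$ and all $\gamma>1/2$ there is a constant $C$ with*

$$\sum_{i=0}^lN_i\big(Y_\psi(z,\tau2^{-i})\big)\le C\,R_l(\log R_l)^\gamma\qquad\text{for all }l\ge1 .$$

*Proof.* (i) Put $h=2^{-i}$. Let $A$ be the set of labels $a$ of the cubes $Q_a$ of side $h$ that meet $Y$, and let $b(a)=h^{-1}\sup_{Y\cap Q_a}\psi$. For $y\in Q_a$ and $z\in[-\rho,\rho]^m$ we have $|h^{-1}\langle z,y\rangle-\langle z,a\rangle|\le m\rho$. Hence, if $Q_a$ meets $Y_\psi(z,\tau h)$, then $a\in A(z)$ for the tolerance $\tau+2m\rho$. Now apply Lemma 3.2.

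(ii) It suffices to treat countably many triples $(\rho,\tau,\gamma)$, so fix one. Let $S_l(z)$ be the sum in question. By (i) and Minkowski's inequality, $\int S_l^2\le CR_l^2$ on $[-\rho,\rho]^m$. For large $j$ let $l_j$ be the largest $l$ with $R_l\le2^j$. The function

$$\sum_j4^{-j}j^{-2\gamma}S_{l_j}(z)^2$$

is integrable and therefore finite almost everywhere. At such a point $z$ we have $S_{l_j}(z)\le C2^jj^\gamma$. If $2^{j-1}<R_l\le2^j$, then $S_l\le S_{l_j}$, and the claim follows. □

## 4 The perturbed problem

Theorem 3.3 cannot be applied directly to $g_p(\bar x,\cdot)$ at a stationary point $\bar x$, since $\bar x$ moves with $p$. We therefore parametrize all stationary points of all problems $SIP(\omega)$ so that the relevant linear perturbations become free coordinates.

The device is Minty's parametrization [12], combined with a Sard argument as in Spingarn and Rockafellar [15]. Related genericity results were given by Zwier [20] for smoothly described index sets and by Drusvyatskiy and Lewis [5] for convex functions.

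### 4.1 Reformulation

For $K\in\mathbb N$ let

$$\mathcal N_K=\Big\{(y,v)\in Y\times\mathbb R^m : \langle v,y'-y\rangle\le\tfrac K2\|y'-y\|^2\ \text{ for all }y'\in Y\Big\}.$$

By Taylor's formula, $(y,\nabla G(y))\in\mathcal N_K$ whenever $y$ maximizes over $Y$ a function $G$ whose Hessian has norm at most $K$ on $B$.

**Lemma 4.1.** *There is a Lipschitz map $\pi_K:\mathbb R^m\to\mathbb R^m$ with $\pi_K(v+2Ky)=y$ for all $(y,v)\in\mathcal N_K$.*

*Proof.* Take two pairs in $\mathcal N_K$ and put $z=v+2Ky$, $z'=v'+2Ky'$. Adding the two defining inequalities gives $\langle z-z',y-y'\rangle\ge K\|y-y'\|^2$. So $y$ is a Lipschitz function of $z$ on a subset of $\mathbb R^m$. Extend it componentwise. □

Let $Z_K$ be the set of all $z\in\mathbb R^m$ with the following properties:

- $\pi_K$ is differentiable at $z$;
- the conclusion of Theorem 3.3(ii) holds at $z$ for $\psi(y)=-K\|y\|^2$;
- $z\notin2KY$, if $Y$ has Lebesgue measure zero.

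By Rademacher's theorem and Theorem 3.3, the complement of $Z_K$ is a null set.

Let $0\le r\le n$. For $u=(x,\lambda,z_1,\dots,z_r)\in\mathbb R^{n+r+rm}$ write $y_j=\pi_K(z_j)$ and define

$$F(u,\omega)=\begin{pmatrix}\nabla f_c(x)+\sum_{j=1}^r\lambda_j\nabla_xg(x,y_j)\\[1mm] \big(g_p(x,y_j)\big)_{j\le r}\\[1mm] \big(\nabla_yg_p(x,y_j)+2Ky_j-z_j\big)_{j\le r}\end{pmatrix}\in\mathbb R^{n+r+rm}.$$

**Lemma 4.2.** *For almost every $\omega$, the following holds for all $K$, all $r\le n$, and every zero $u$ of $F(\cdot,\omega)$ with pairwise different $y_1,\dots,y_r$.*

*(i) We have $z_j\in Z_K$ for all $j$.*

*(ii) The map $F(\cdot,\omega)$ is differentiable at $u$, with nonsingular derivative.*

*(iii) If $g_p(x,\cdot)\le0$ on $Y$, then for some $s>0$ we have $g_p(x,y)\le-s\prod_{j=1}^r\|y-y_j\|^2$ on $Y$.*

*Proof.* Fix $K$ and $r$. For pairwise different points $\mathbf y=(y_1,\dots,y_r)$ consider the linear map

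$$H_{\mathbf y}:\mathcal P\to\mathbb R^{r(m+1)},\qquad H_{\mathbf y}p=\big(p(y_j),\nabla p(y_j)\big)_{j\le r}.$$

It is surjective, as one sees from products of affine functions with $\prod_{i\ne j}\|y-y_i\|^2$. Hence the set of such $\mathbf y$ is a countable union of open sets $O$, for each of which there is a decomposition $\mathcal P=\mathcal P'\oplus\mathcal P''$ with $H_{\mathbf y}|_{\mathcal P'}$ bijective for all $\mathbf y\in O$. Fix one such $O$.

Let $u$ satisfy $\mathbf y\in O$, and let $p''\in\mathcal P''$. The equation $F(u,\omega)=0$ prescribes $c$ and $H_{\mathbf y}p$. It therefore has exactly one solution $\omega=\Psi(u,p'')$ in which $p$ has the component $p''$. The map $\Psi$ is locally Lipschitz, and its open domain has dimension

$$n+r+rm+\dim\mathcal P-r(m+1)=n+\dim\mathcal P .$$

This is the dimension of its target. By the area formula [7], $\Psi$ maps null sets to null sets, and it maps the set where $D\Psi$ exists and is singular to a null set. It suffices to show that every $(u,p'')$ violating one of the claims lies in a set of one of these two kinds.

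The points violating (i) form a null set by Fubini's theorem.

If (i) holds, then $F$ and $\Psi$ are differentiable at the points in question. Suppose that $D_uF\,\dot u=0$ with $\dot u\neq0$. Differentiating $F(u,\Psi(u,p''))=0$ in the direction $(\dot u,0)$ gives $D_\omega F\,D\Psi(\dot u,0)=0$. The vector $D\Psi(\dot u,0)$ lies in $\mathbb R^n\times\mathcal P'$, where $D_\omega F$ is injective. So it vanishes, and $D\Psi$ is singular. This settles (ii).

For (iii) fix $u$. The map $p''\mapsto p$ is an affine bijection onto a translate of $\ker H_{\mathbf y}$. In this translate, the polynomials with $g_p(x,\cdot)\le0$ on $Y$ form a convex set. The product in (iii) belongs to $\ker H_{\mathbf y}$, so (iii) holds at every interior point of this convex set. The boundary of a convex set is null. The points $(u,p'')$ violating (iii) form a Borel set, so Fubini's theorem completes the proof. □

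### 4.2 An error bound

Fix an admissible $\omega$ for which Lemma 4.2 holds, and an integer $K\ge2+\max_{X\times B}\|D_y^2g_p\|$. For a stationary point $\bar x$ with an active index $\bar y$, put $\bar v=\nabla_yg_p(\bar x,\bar y)$ and

$$E_{\bar x,\bar y}(t)=\big\{y\in Y : \|y-\bar y\|^2\le t,\ |\langle\bar v,y-\bar y\rangle|\le t\big\}.$$

**Lemma 4.3.** *The problem $SIP(\omega)$ has finitely many stationary points. Each has at most $n$ active indices $\bar y$, and these satisfy $\bar v+2K\bar y\in Z_K$.*

*Moreover, there are $t_0,C>0$ with the following property. If $x$ is $t$-stationary with indices $y^k$ and $t\le t_0$, then some stationary point $\bar x$ satisfies*

$$\|x-\bar x\|\le C\sqrt t,\qquad|f_c(x)-f_c(\bar x)|\le Ct,$$

*and each $y^k$ lies in $E_{\bar x,\bar y}(Ct)$ for an active index $\bar y$ of $\bar x$.*

*Proof.* Let $\bar x$ be stationary. By EMFCQ and Carathéodory's theorem there are $r\le n$ active indices $\bar y_j$ with linearly independent gradients $\nabla_xg(\bar x,\bar y_j)$, and numbers $\bar\lambda_j>0$, such that

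$$\nabla f_c(\bar x)+\sum_j\bar\lambda_j\nabla_xg(\bar x,\bar y_j)=0.$$

We have $(\bar y_j,\bar v_j)\in\mathcal N_K$. With $\bar z_j=\bar v_j+2K\bar y_j$, the point $\bar u=(\bar x,\bar\lambda,\bar z_1,\dots,\bar z_r)$ is thus a zero of $F(\cdot,\omega)$. Lemma 4.2 shows that $\bar z_j\in Z_K$, that there are no further active indices, and that for some $s'>0$

$$g_p(\bar x,y)\le-s'\|y-\bar y_j\|^2\qquad\text{for }y\in Y\text{ near }\bar y_j. \tag{4.1}$$

Consider a sequence of $t$-stationary points $x$ with $(x,t)\to(\bar x,0)$. We suppress the sequence index and show that the estimates hold along a subsequence.

We may assume that $J$ is fixed and that the indices and multipliers converge. Each $y^k$ tends to some $\bar y_j$, and we collect these $k$ in $J_j$. By EMFCQ the limit of $\kappa$ is positive, so we divide all multipliers by $\kappa$. Linear independence then gives

$$\Lambda_j:=\sum_{k\in J_j}\lambda_k\to\bar\lambda_j .$$

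In particular, each $J_j$ is nonempty. Put $\Delta=\|x-\bar x\|$.

1. *Assertion: For $k\in J_j$,*
$$\|y^k-\bar y_j\|\le C(\sqrt t+\Delta),\qquad |g_p(\bar x,y^k)|+|g_p(x,\bar y_j)|\le C(t+\Delta^2). \tag{4.2}$$

   Since $g$ is of class $C^2$,
$$g_p(x,y^k)+g_p(\bar x,\bar y_j)-g_p(\bar x,y^k)-g_p(x,\bar y_j)\le C\Delta\|y^k-\bar y_j\| .$$
   Both $x$ and $\bar x$ are feasible, $g_p(x,y^k)\ge-t$, and $g_p(\bar x,\bar y_j)=0$. Hence
$$|g_p(\bar x,y^k)|+|g_p(x,\bar y_j)|\le t+C\Delta\|y^k-\bar y_j\| .$$
   Together with (4.1) this gives the first estimate, and then the second.

2. *Assertion: $\varrho:=\Delta+\|\Lambda-\bar\lambda\|=O(\sqrt t)$.*

   Otherwise $\varrho>0$ and $\sqrt t=o(\varrho)$ along a subsequence. Let $\hat y^k$ maximize $g_p(x,y)-\|y-y^k\|^2$ over $Y$. Comparison with $y=y^k$ and feasibility of $x$ give
$$\|\hat y^k-y^k\|\le\sqrt t,\qquad -t\le g_p(x,\hat y^k)\le0 .$$
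   By the choice of $K$ we have $\hat y^k=\pi_K(z^k)$ with
$$z^k=\nabla_yg_p(x,\hat y^k)-2(\hat y^k-y^k)+2K\hat y^k .$$
   By (4.2), $\|z^k-\bar z_j\|=O(\varrho)$ for $k\in J_j$. Define
$$z_j=\sum_{k\in J_j}\frac{\lambda_k}{\Lambda_j}z^k,\qquad u=(x,\Lambda,z_1,\dots,z_r).$$
   Every map $G$ which is differentiable at $(\bar x,\bar z_j)$ satisfies
$$G(x,z_j)=\sum_{k\in J_j}\frac{\lambda_k}{\Lambda_j}G(x,z^k)+o(\varrho).$$
   Since $\bar z_j\in Z_K$, this applies to the three maps
$$\nabla_xg(x,\pi_K(z)),\qquad g_p(x,\pi_K(z)),\qquad\nabla_yg_p(x,\pi_K(z))+2K\pi_K(z)-z .$$
   At $z=z^k$ their values are $\nabla_xg(x,y^k)+O(\sqrt t)$, $O(t)$ and $O(\sqrt t)$, respectively. By $t$-stationarity it follows that $F(u,\omega)=O(\sqrt t)+o(\varrho)=o(\varrho)$. But $u\to\bar u$ and $\|u-\bar u\|\ge\varrho/2$. This contradicts Lemma 4.2(ii).

3. *Assertion: The estimates of the lemma hold along the subsequence.*

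   Steps 1 and 2 show that $\Delta$ and $\|y^k-\bar y_j\|$ are $O(\sqrt t)$, and that $g_p(\bar x,y^k)$ and $g_p(x,\bar y_j)$ are $O(t)$. Taylor's formula gives
$$\langle\bar v_j,y^k-\bar y_j\rangle=g_p(\bar x,y^k)+O(t)=O(t),$$
$$f_c(x)-f_c(\bar x)=-\sum_j\bar\lambda_jg_p(x,\bar y_j)+O(t)=O(t).$$

The sequence was arbitrary, so the estimates hold with a single constant for all $(x,t)$ near $(\bar x,0)$. For $t=0$ they show that $\bar x$ is an isolated stationary point.

Finally, every limit of $t$-stationary points with $t\to0$ is stationary. Hence the set of stationary points is compact, and therefore finite. For small $t$, every $t$-stationary point lies in one of the finitely many neighborhoods just obtained. □

## 5 Complexity results

One more lemma converts counts of cubes into counts of boxes.

**Lemma 5.1.** *Let $Q$ be a cube of side $h$. Among all boxes occurring in a run of Algorithm 1 with regular splits, at most $C(m,\vartheta)$ meet $Q$ and have a diameter in $(h/2,h]$.*

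*Proof.* These boxes lie in a cube of side $3h$, and their volumes lie between $(\vartheta h/2)^m$ and $h^m$. Any two are nested or have disjoint interiors. Along a nested chain the volume drops by the factor $1-\vartheta$ at each step, so chains have bounded length. Thus almost every point lies in boundedly many of the boxes. Comparing volumes gives the claim. □

Let $T(\epsilon)$ be the total number of iterations in which $x^\nu$ is not $\epsilon$-stationary. Up to the first $\epsilon$-stationary iterate, at most $(n+1)T(\epsilon)$ boxes are added to the initial ones. Put

$$R(\epsilon)=\sum_{i\ge0,\ 2^{-i}\ge\epsilon}\sqrt{N_i(Y)} .$$

**Theorem 5.2.** *Let Assumption 1 hold, and fix $\gamma>1/2$, $C_0$ and $\vartheta$. For almost every admissible $\omega$ there is a constant $C$ such that every run of Algorithm 1 with regular splits and overestimators of order $1$ or $2$ satisfies the following for all $\epsilon\in(0,\frac12]$.*

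*(i) $T(\epsilon)\le C\,R(\epsilon)\big(\log R(\epsilon)\big)^\gamma$.*

*(ii) $T(\epsilon)\le C\epsilon^{-m/2}$.*

*(iii) If the order is $2$, or if $Y$ has Lebesgue measure zero, then $T(\epsilon)\le C\epsilon^{-(m-1)/2}$ for $m\ge2$, and $T(\epsilon)\le C\log(1/\epsilon)$ for $m=1$.*

If $Y$ has upper box dimension $d$, then $R(\epsilon)\le\epsilon^{-d/2-o(1)}$, which gives the exponents stated in the abstract. By Lemma 4.3, for small $\epsilon$ the point reached is within $C\sqrt\epsilon$ of a stationary point, and the two objective values differ by at most $C\epsilon$.

*Proof.* Take $\omega$ and $K$ as in Section 4.2. In each iteration counted by $T(\epsilon)$ we mark one of the split boxes, and then we count the marked boxes.

1. *Assertion: In each such iteration one can mark a box of diameter $h\ge\epsilon/C$ so that $x^\nu$ is $t$-stationary with $t\le Ch$ and with one of its indices in this box.*

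   The iterate is feasible, and $J\ne\emptyset$ because it is not stationary. For $k\in J$ choose $\tilde y^k\in B^k\cap Y$ and put
$$e_k=h_k\quad\text{for order }1,\qquad e_k=h_k\big(h_k+\|\nabla_yg_p(x^\nu,\tilde y^k)\|\big)\quad\text{for order }2 .$$
   Then $h_k^2/C\le e_k\le Ch_k$. From $g_p(x^\nu,y^k)=-\varphi_k(y^k)$, (2.1) and Taylor's formula we get $g_p(x^\nu,\tilde y^k)\ge-Ce_k$. Replacing $y^k$ by $\tilde y^k$ changes $\nabla_xg$ by at most $Ch_k\le C\sqrt{e_k}$.

   So $x^\nu$ is $t$-stationary with the indices $\tilde y^k$ and $t=C_1\max_ke_k$, for a fixed constant $C_1$. Necessarily $t>\epsilon$. Mark a box with maximal $e_k$, and call its diameter $h$ and its index $\tilde y$.

2. *Assertion: With $l=\lfloor\log_2(1/\epsilon)\rfloor+i_0$ for a constant $i_0$,*
$$T(\epsilon)\le C+C\sum_{(\bar x,\bar y)}\ \sum_{i=0}^lN_i\big(E_{\bar x,\bar y}(C2^{-i})\big), \tag{5.1}$$
   *where $(\bar x,\bar y)$ runs over the finitely many stationary points and their active indices.*

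   A marked box is split, so it is never marked again. If $t>t_0$ or $h>1$, then $h$ is bounded below, and Lemma 5.1 leaves boundedly many such boxes. In all other cases $h\in(2^{-i-1},2^{-i}]$ for some $0\le i\le l$, and Lemma 4.3 gives
$$\tilde y\in E_{\bar x,\bar y}(Ct)\subset E_{\bar x,\bar y}(C2^{-i})$$
   for some pair $(\bar x,\bar y)$. Now apply Lemma 5.1 to each cube of side $2^{-i}$ that meets the latter set.

3. *Assertion: Parts (i) and (ii) hold.*

   Put $\psi(y)=-K\|y\|^2$ and $\bar z=\bar v+2K\bar y$. Then
$$\psi(y)+\langle\bar z,y\rangle-\psi(\bar y)-\langle\bar z,\bar y\rangle=\langle\bar v,y-\bar y\rangle-K\|y-\bar y\|^2 .$$
   The right-hand side is nonpositive on $Y$, since $(\bar y,\bar v)\in\mathcal N_K$. On $E_{\bar x,\bar y}(t)$ it is at least $-(K+1)t$. Hence
$$E_{\bar x,\bar y}(t)\subset Y_\psi\big(\bar z,(K+1)t\big).$$
   As $\bar z\in Z_K$, the inner sum in (5.1) is at most $CR_l(\log R_l)^\gamma$. Since $R_l\le CR(\epsilon)$, part (i) follows.

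   The set $E_{\bar x,\bar y}(C2^{-i})$ lies in a ball of radius $C2^{-i/2}$, so it meets at most $C2^{im/2}$ cubes of side $2^{-i}$. Summation gives (ii).

4. *Assertion: Part (iii) holds.*

   If $\bar v\neq0$, then $E_{\bar x,\bar y}(C2^{-i})$ also lies in a slab of width $C2^{-i}$. It then meets at most $C2^{i(m-1)/2}$ cubes, and summation gives the required bound for this pair. If $Y$ is a null set, this covers all pairs, because $\bar z\notin2KY$ forces $\bar v\ne0$.

   It remains to treat order $2$ and the marked boxes assigned to a pair with $\bar v=0$. For these, Lemma 4.3 gives
$$\|\nabla_yg_p(x^\nu,\tilde y)\|\le C\big(\|x^\nu-\bar x\|+\|\tilde y-\bar y\|\big)\le C\sqrt t .$$
   The definition of $t$ yields $t\le Ch(h+\sqrt t)$, and so $\sqrt t\le Ch$. Therefore $\|\tilde y-\bar y\|\le Ch$. By Lemma 5.1 there are boundedly many such boxes for each $i$, and $O(\log(1/\epsilon))$ in total. □

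**Remark 5.3.** The proof allows additional regular splits, and it allows $\varphi_k$ to change between iterations. It therefore also applies to the variants of [17] with $X$-adaptation, which solve the subproblems on moving boxes $X^\nu\subset X$.

An iterate in $\operatorname{int}X^\nu$ satisfies step 1 of Algorithm 1. By [17, Condition 5.1.7], the diameter of $X^\nu$ is bounded above and below, and it grows by a fixed factor whenever $x^\nu\in\partial X^\nu$. So only boundedly many consecutive iterates lie on the boundary. The bounds of Theorem 5.2 thus hold for the number of iterations up to the first $\epsilon$-stationary point. They do not count the extra boxes which these variants create to keep the iterate feasible.

## 6 Lower bounds

In this section $X=[-2,2]^n$ and $f(x)=x_1$. For small $c$ and $\epsilon$, an $\epsilon$-stationary point has $J\ne\emptyset$, because $\|\nabla f_c\|>\sqrt\epsilon$. Thus it satisfies

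$$\max_{y\in Y}g_p(x,y)\ge-\epsilon. \tag{6.1}$$

**Lemma 6.1.** *Let $\partial g_p/\partial y_l\ge a>0$ on $X\times B$ for all $l$, and let $g_p(x,\cdot)\le0$ on a box $B^k\subset B$. Then any two points $y,y'\in B^k$ at which $g_p(x,\cdot)\ge-t$ satisfy $\|y-y'\|_1\le2t/a$.*

*Proof.* The componentwise maximum $y''$ of $y$ and $y'$ lies in $B^k$. Hence $0\ge g_p(x,y'')\ge-t+a\|y''-y\|_1$, and likewise for $y'$. Add the two inequalities. □

The next theorem applies to boxes of any shape and to any overestimators, even exact ones.

**Theorem 6.2.** *Let $n\ge1$, $m\ge2$ and $0<d\le m$. There are a compact set $Y$ with $2^{id}/C\le N_i(Y)\le C2^{id}$ for all $i\ge0$, a box $B\supset Y$, a quadratic polynomial $g$, and a neighborhood of $\omega=0$ consisting of admissible parameters, with the following property.*

*Let $\omega$ lie in this neighborhood, let $\epsilon>0$ be small, and let $x$ be $\epsilon$-stationary. Then every cover of $Y$ by boxes in $B$ on which $g_p(x,\cdot)\le0$ has at least $\epsilon^{-\min(d,m-1)/2}/C$ members.*

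*Proof.* Assume first that $d\le m-1$. Put

$$\delta=\frac d{m-1},\qquad\rho=2^{1-2/\delta}\le\frac12,\qquad h_i=(\rho/2)^i=4^{-i/\delta}.$$

Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set whose $i$-th level consists of $2^i$ intervals of length $\rho^i$. For $\delta=1$ this is $[0,1]$. Let $\Gamma$ be its Cantor function, which increases by $2^{-i}$ on each interval of level $i$.

Divide each of these intervals into $2^i$ pieces of length $h_i$, and let $D_i$ be the set of the $4^i$ left endpoints. Use orthonormal coordinates $y=(w,\eta)\in\mathbb R^{m-1}\times\mathbb R$ with $\eta=m^{-1/2}\sum_ly_l$, and define

$$\Phi(w)=\sum_{l=1}^{m-1}\int_0^{w_l}\big(\Gamma(s)-\tfrac12\big)\,ds,\qquad W=\mathcal C^{m-1}\cup\bigcup_{i\ge0}D_i^{m-1},$$

$$Y=\{(w,-\Phi(w)) : w\in W\}.$$

Let $B$ be a box containing the graph of $-\Phi$ over $[0,1]^{m-1}$. Choose $\beta\in(0,\frac18]$ so small that the function $\ell(y)=\eta+\beta\|w\|^2$ satisfies $\partial\ell/\partial y_l\ge1/(2\sqrt m)$ on $B$ for all $l$. Put

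$$g(x,y)=\|x\|^2-1+\ell(y)-\max_Y\ell .$$

For small $\omega$, the feasible set is a ball of radius close to $1$, and $\omega$ is admissible.

1. *Assertion: $Y$ is compact and has the stated size.*

   The set $\mathcal C$ and the sets $D_{i'}$ with $i'\ge i$ lie in the intervals of level $i$. Hence $W$ is compact, and the corresponding part of $W$ is covered by $4^{i(m-1)}=h_i^{-d}$ cubes of side $h_i$. The rest of $W$ has at most $h_i^{-d}$ points. Conversely, $D_i^{m-1}$ consists of $h_i^{-d}$ points at mutual distance at least $h_i$. The graph map is bi-Lipschitz, and the ratio $h_i/h_{i+1}$ is constant, so the assertion follows.

2. *Assertion: For small $p$, every maximizer $w^*$ of $G(w)=(\ell+p)(w,-\Phi(w))$ over $[0,1]^{m-1}$ lies in $\mathcal C^{m-1}$ and has $\nabla G(w^*)=0$.*

   We have
$$\frac{\partial G}{\partial w_l}=2\beta w_l+\frac{\partial p}{\partial w_l}-\Big(1+\frac{\partial p}{\partial\eta}\Big)\Big(\Gamma(w_l)-\frac12\Big). \tag{6.2}$$
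   This is positive at $w_l=0$ and negative at $w_l=1$, so $w^*$ is an interior point. While $w_l$ runs through a gap of $\mathcal C$, the function $\Phi$ is affine in $w_l$. There $\partial^2G/\partial w_l^2=2\beta+O(\|p\|)>0$, so $w_l^*$ does not lie in a gap.

3. *Assertion: The lower bound holds.*

   Choose $i$ with $h_{i+1}<\epsilon\le h_i$, and a product $Q$ of intervals of level $i$ that contains $w^*$. By (6.2), $\|\nabla G\|\le C2^{-i}$ on $Q$. Hence
$$G\ge G(w^*)-C2^{-i}\rho^i=G(w^*)-Ch_i\qquad\text{on }Q .$$
   The cube $Q$ contains $2^{i(m-1)}=h_i^{-d/2}$ points of $D_i^{m-1}$. By (6.1), $g_p(x,\cdot)\ge-Ch_i$ at the corresponding points of $Y$. These points have mutual distance at least $h_i$. By Lemma 6.1, each box of the cover contains boundedly many of them.

For $d>m-1$, take the set constructed for dimension $m-1$. Before choosing $B$ and $\beta$, add to it a product of Cantor sets of total dimension $d$ (a cube if $d=m$) inside $\{\|w\|\le1,\ -3\le\eta\le-2\}$. For small $p$, the function $\ell+p$ is smaller on this part than $G(w^*)$, so steps 2 and 3 are unchanged. □

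The perturbation of the constraint in Theorem 5.2 cannot be omitted.

**Example 6.3.** Let $m\ge2$, let $Y$ be any nonempty compact subset of the hyperplane $\sum_ly_l=0$, and let $g(x,y)=\|x\|^2-1+\sum_ly_l$. Take $p=0$ and any small $c$. By (6.1), $g(x,\cdot)\ge-\epsilon$ on all of $Y$ at an $\epsilon$-stationary point. Lemma 6.1 shows that at least $N_i(Y)/C$ boxes are needed for $\epsilon=2^{-i}$. Here adaptivity saves nothing.

The last example shows that the adaptive reduction algorithm without $X$-adaptation can need the larger exponent in Theorem 5.2(ii).

**Example 6.4.** Let $Y=B=[-\frac1{100m},\frac1{100m}]^m$ and

$$g(x,y)=\|x\|^2-1-\|y\|^2+(x_1+1)\sum_ly_l .$$

For $\omega=0$ the constraint reads $\|x\|^2+\mu(x)\le1$ with $0\le\mu(x)\le|x_1+1|/100$. The direction $-x$ verifies EMFCQ, so all small $\omega$ are admissible.

For $\omega=0$, a stationary point has the form $(x_1,0,\dots,0)$ with $-1\le x_1<0$ and $1-x_1^2\le(1+x_1)/100$. Hence $x_1=-1$. For small $\omega$ and $\epsilon$, every $\epsilon$-stationary point $x$ is therefore close to $(-1,0,\dots,0)$.

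At such a point $\|\nabla_yg_p(x,\cdot)\|_\infty\le\frac18$ on $Y$, and $g_p(x,\cdot)$ has its maximizer near $0$. By (6.1), $g_p(x,\cdot)\ge-2\epsilon$ on a ball in $Y$ of radius $\sqrt\epsilon/C$.

Any valid bounds on $X\times B^k$ satisfy $\overline L^k_l\ge\frac12$ and $\underline L^k_l\le-\frac12$. Suppose that $x$ is feasible for the restricted problem. Let $B^k$ meet the ball, and let $e$ be the sum of its $m$ edge lengths. Then (2.2) gives

$$0\ge g_p(x,c^k)+\frac e4\ge-2\epsilon+\frac e8 .$$

Thus $e\le16\epsilon$. Comparing volumes shows that at least $\epsilon^{-m/2}/C$ boxes are needed.

## 7 Final remarks

Under Assumptions 1 and 2 and with regular splits, adaptive refinement halves the box dimension of an arbitrary index set for almost all data. Theorem 6.2 shows that, for $m\ge2$, other box shapes, splitting points or overestimators cannot lower the exponent $\min(d,m-1)/2$ in general.

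The bounds for the two basic algorithms differ only when $Y$ has positive measure. For $m=1$ they are then $\log(1/\epsilon)$ for convexification and $\epsilon^{-1/2}$ for reduction. This agrees qualitatively with the Chebyshev example in [17], where the two methods used 18 and 2,108,626 boxes.

The constants in Theorem 5.2 depend on $\omega$, and we do not claim that they are uniform. We count iterations and boxes, not the work needed to solve the subproblems or to decide whether a box meets $Y$. We do not know whether the logarithmic factor in Theorem 5.2(i) is necessary, or whether perturbations of degree lower than $2n$ suffice.
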